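# A necessary and sufficient condition for equilibrium in the game of singular control and stopping behind optimal retirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent who chooses consumption, a portfolio, a job and an irreversible retirement time, and who cannot borrow against wages. Jeon and Koo identified the dual of this problem as a zero-sum game between a singular controller and a stopper, and solved it for constant coefficients. We allow an arbitrary complete Brownian market, arbitrary adapted wages, and a finite or infinite working life. We prove that the game has a Nash equilibrium in every such environment if and only if the agent's reservation wage never exceeds her consumption. If retirement at time zero is excluded, the same condition characterizes the existence of optimal strategies. For relative risk aversion $\gamma$ and job satisfaction $\kappa$ it reads $\kappa\ge\gamma^{\gamma/(1-\gamma)}$. Below this threshold, equilibrium can fail to exist even in the Black–Scholes market with lognormal wages.

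*Keywords*: early retirement, job switch, borrowing constraint, zero-sum game, Nash equilibrium, randomized stopping, non-Markovian market

## 1 Introduction

This paper asks when the retirement problem of a borrowing-constrained agent has a solution. Retirement is indivisible and irreversible, so the problem is not concave. The borrowing constraint adds a budget restriction at every stopping time. Together they put the problem outside the usual existence theory for portfolio selection.

Farhi and Panageas (2007) and Dybvig and Liu (2010) solved versions of the problem with power utility. Jeon and Koo (2021) added job choice and general utility, and showed that the dual problem is a zero-sum game. The minimizer controls the non-increasing multiplier of He and Pagès (1993) and El Karoui and Jeanblanc-Picqué (1998). The maximizer selects the retirement time. Jeon and Koo constructed a Nash equilibrium for constant coefficients and left general market environments open.

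Jeon, Kim and Yang (2026) and Ha, Jeon and Ok (2026) have since treated a finite horizon, again with constant coefficients and through free boundary problems. Mostovyi and Sîrbu (2020) allow general markets but have no retirement decision.

We answer the existence question for complete Brownian markets. Let $I_i(z)$ be consumption in job $i$ when the marginal utility of wealth is $z$. Let $w_i(z)$ be the reservation wage, at which a moment in that job is as good as a moment of retirement. Our main result, Theorem 4.3, is that the game has a Nash equilibrium in every environment **if and only if**
$$w_i(z)\le I_i(z)\qquad\text{for all } z>0 \text{ and all jobs } i. \tag{R}$$
Sufficiency needs no Markov property, no regularity of the coefficients and no non-degeneracy of the dual process.

The proof identifies the only obstruction. A worker with no wealth may wish to spend part of her wage continually on a lottery whose prize finances retirement. Trading can approximate this lottery but cannot reproduce it. Along the way we show, for all preferences, that the game has a value and that there is no duality gap. We also show that the obstruction is absent when the coefficients are deterministic and the risk premium is non-zero. This explains why it does not arise for constant coefficients.

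We first allow randomized retirement and apply a minimax theorem, following Baxter and Chacon (1977) and Touzi and Vieille (2002). We then take an extreme point of the set of optimal plans. This device goes back to Lindenstrauss (1966), and Belomestny and Krätschmer (2016) use it for stopping at finitely many dates. The new difficulty is to preserve a constraint along the entire wealth path. Because of that constraint, extreme points need not be free of randomization.

Games between a singular controller and a stopper were solved for diffusions by Hernández-Hernández, Simon and Zervos (2015) and by Bovo and De Angelis (2025). Karatzas and Wang (2000) showed by example that utility maximization with stopping need not have an optimizer. That indivisible choices create a demand for gambles is well known; see Rogerson (1988), Henderson and Hobson (2013), and Crossley, Low and Smith (2016). To our knowledge, criterion (R) is new.

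Section 2 sets out the model. Section 3 introduces the game and its randomized extension. Section 4 proves the main results, and Section 5 concludes.

## 2 Model

The agent discounts at rate $\delta>0$. Her felicity function is $u_i$ in job $i\in\{1,\dots,m\}$ and $u_0$ in retirement.

**Assumption 2.1.** Each $u_i:(0,\infty)\to\mathbb R$ is strictly increasing, strictly concave and $C^1$, with $u_i'(0+)=\infty$ and $u_i'(\infty)=0$. Moreover $u_i<u_0$ for $i\ge1$.

Put $I_i=(u_i')^{-1}$ and $\tilde u_i(z)=\sup_c\{u_i(c)-zc\}$, so that $\tilde u_i'=-I_i$. These functions are extended to $0$ by their limits, and $0\cdot\infty=0$. The *reservation wage* in (R) is
$$w_i(z)=\frac{\tilde u_0(z)-\tilde u_i(z)}{z}>0 .$$

**Remark 2.1.** Jeon and Koo take $m=2$ and $u_i(c)=u_0(\kappa_ic)$ with $0<\kappa_1<\kappa_2<1$. Suppose $u_0(c)=c^{1-\gamma}/(1-\gamma)$, and put $b_i=\kappa_i^{(1-\gamma)/\gamma}$. Then
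$$I_i(z)=b_iz^{-1/\gamma},\qquad w_i(z)=\frac{\gamma(1-b_i)}{1-\gamma}\,z^{-1/\gamma}.$$
Hence (R) means $\kappa_1\ge\gamma^{\gamma/(1-\gamma)}$. For $\gamma=2$ the threshold is $1/4$. For logarithmic utility, $I_i=1/z$ and $w_i=-(\log\kappa_i)/z$, and the threshold is $1/e$.

**Financial Market:** Let $(\mathcal F_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $W$. There are a riskless asset and $d$ stocks with an invertible volatility matrix. The interest rate $r$ and the market price of risk $\theta$ are progressively measurable, with $\int_0^t(|r_s|+|\theta_s|^2)ds<\infty$. Define
$$H_t=\exp\Big(-\int_0^t\big(r_s+\tfrac12|\theta_s|^2\big)ds-\int_0^t\theta_s\cdot dW_s\Big),\qquad Y_t=e^{\delta t}H_t .$$

Job $i$ pays a progressively measurable wage $\epsilon^i\ge0$. Retirement takes place in a window $[T_0,T]$, where $0\le T_0<T\le\infty$. We write $\mathcal S$ for the set of stopping times with values in this window. An *environment* consists of a market, wages and a window satisfying the following assumption.

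**Assumption 2.2.** For all $i$ and all $y>0$,
$$\mathbb E\int_0^\infty H_t\epsilon^i_t\,dt<\infty,\qquad \mathbb E\int_0^\infty e^{-\delta t}|\tilde u_i(yY_t)|\,dt<\infty .$$

Since $\frac z2I_i(z)\le\tilde u_i(z/2)-\tilde u_i(z)$, we also have $\mathbb E\int_0^\infty H_tI_i(yY_t)dt<\infty$.

**Wealth and Budget Constraint:** A strategy consists of $\tau\in\mathcal S$ and progressively measurable processes $p,c,\pi$. Here $p^i\ge0$ is the share of time in job $i$, with $\sum_{i=1}^m p^i=1$. The rate $c^i\ge 0$ is consumption in state $i\in\{0,\dots,m\}$, and $\pi$ is the exposure of the portfolio to $W$. A strategy is *single-job* if each $p^i$ takes only the values $0$ and $1$.

Net spending and wealth are given by
$$N_t=\mathbf 1_{\{t<\tau\}}\sum_{i=1}^mp^i_t(c^i_t-\epsilon^i_t)+\mathbf 1_{\{t\ge\tau\}}c^0_t,$$
$$dX_t=(r_tX_t+\theta_t\cdot\pi_t-N_t)dt+\pi_t\cdot dW_t,\qquad X_0=x. \tag{2.1}$$
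The strategy is *admissible* if $|N|+|\pi|^2$ is locally integrable and $X\ge0$.

By Itô's formula and martingale representation, $X$ solves (2.1) for some $\pi$ exactly when $HX+\int_0^\cdot HN\,dt$ is a local martingale starting at $x$. For an admissible strategy this process has an integrable lower bound. Therefore
$$\mathbb E\int_0^\sigma H_tN_t\,dt\le x\qquad\text{for every stopping time }\sigma\le\infty. \tag{2.2}$$

**Problem 1.** Given $x>0$, maximize over admissible strategies
$$U=\mathbb E\Big[\int_0^\tau e^{-\delta t}\sum_{i=1}^mp^i_tu_i(c^i_t)\,dt+\int_\tau^\infty e^{-\delta t}u_0(c^0_t)\,dt\Big].$$
We denote the supremum by $V(x)$.

The bound $u_i(c)\le\tilde u_i(Y_t)+Y_tc$ and (2.2) show that $U\in[-\infty,\infty)$ is well defined. We proceed as follows.

- (Step 1) We solve the dual game with randomized retirement.
- (Step 2) We show that, after time zero, randomization can be confined to times of zero wealth.
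- (Step 3) We exclude it there under (R) and recover optimal strategies.
- (Step 4) When (R) fails, we construct environments in which it cannot be removed.

## 3 A Dual Optimization Problem

### 3.1 A Two-person Zero-sum Game

For $y>0$, let $\mathcal{NI}(y)$ be the set of adapted, right-continuous, non-increasing processes $D$ with values in $[0,y]$. We set $D_{0-}=y$ and $Z=DY$. Put
$$\varphi_t(z)=\max_{1\le i\le m}\{\tilde u_i(z)+\epsilon^i_tz\},\qquad R_t(a)=\int_t^\infty e^{-\delta s}\tilde u_0(aY_s)\,ds,\qquad R_\infty=0 .$$
A job that attains the maximum at $z=Z_t$ is called *best*. The payoff of the game is
$$\mathcal J_0(y;D,\tau)=\mathbb E\,\Pi_\tau,\qquad \Pi_t=\int_0^te^{-\delta s}\varphi_s(Z_s)\,ds+R_t(D_{t-}).$$
All integrands are bounded below by the integrable process $-e^{-\delta s}\sum_{i=0}^m|\tilde u_i(yY_s)|$. This bound justifies the applications of Fatou's lemma below.

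Immediate retirement yields $J_R(y)=\mathbb ER_0(y)$, and $-J_R'(y)=\mathbb E\int_0^\infty H_tI_0(yY_t)dt$.

**Problem 2 (Game).** Find a *Nash equilibrium*, that is, a pair $(D,\tau)\in\mathcal{NI}(y)\times\mathcal S$ such that
$$\mathcal J_0(y;D,\tau')\le\mathcal J_0(y;D,\tau)\le\mathcal J_0(y;D',\tau)\qquad\text{for all }D'\in\mathcal{NI}(y),\ \tau'\in\mathcal S .$$

For constant coefficients this is Problem 2 of Jeon and Koo, with $y$ absorbed into $D$. We write $J(y)=\inf_D\sup_\tau\mathcal J_0(y;D,\tau)$ for the upper value.

### 3.2 Dual Value Function and Randomized Retirement

A *plan* is a progressively measurable process $q=(q^1,\dots,q^m)\ge0$ with $\sum_iq^i=S$, $dt\otimes\mathbb P$-a.e. Here $S$ is an adapted, right-continuous, non-increasing process with values in $[0,1]$, equal to $1$ on $[0,T_0)$ and to $0$ on $[T,\infty]$. We interpret $S_t$ as the probability of still working, given the market history.

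With $S_{0-}=1$, the measure $\mu=-dS$ is a probability measure on $[T_0,T]$. It is the image of Lebesgue measure on $(0,1)$ under
$$v\mapsto\tau_v=\inf\{t:S_t\le v\}.$$
A plan is *pure* if $S=\mathbf 1_{[0,\tau)}$ for some $\tau\in\mathcal S$. For a non-empty closed set $\mathbb T\subset[T_0,T]$, let $\mathcal Q(\mathbb T)$ be the set of plans whose measure $\mu$ is carried by $\mathbb T$. Put $\mathcal Q=\mathcal Q([T_0,T])$.

The payoff of a plan is
$$L(D,q)=\mathbb E\Big[\int_0^\infty e^{-\delta t}\sum_iq^i_t\big(\tilde u_i(Z_t)+\epsilon^i_tZ_t\big)dt+\int R_t(D_{t-})\,\mu(dt)\Big].$$
It is affine in $q$ and convex in $(y,D)$. By Fubini's theorem,
$$L(D,q)\le\int_0^1\mathcal J_0(y;D,\tau_v)\,dv, \tag{3.1}$$
with equality if $q$ uses only best jobs. Thus $\sup_{\mathcal Q(\mathbb T)}L(D,\cdot)$ equals the supremum of $\mathcal J_0(y;D,\cdot)$ over $\mathbb T$-valued stopping times. If this supremum is finite and $q$ attains it, then $q$ uses only best jobs and $\tau_v$ is optimal for a.e. $v$.

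The set $\mathcal Q(\mathbb T)$ is bounded and convex in $L^2(e^{-\delta t}dt\otimes\mathbb P)$. If plans converge a.e., then almost surely their measures $\mu$ converge weakly on $[0,\infty]$. So $\mathcal Q(\mathbb T)$ is closed, and hence weakly compact.

We use the minimax theorem of Fan (1953). If a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a variable ranging over a convex set, then $\max\inf=\inf\max$.

**Proposition 3.1.** *Let $\mathcal K\subset\mathcal Q$ be non-empty, closed and convex. Put*
$$J_{\mathcal K}(y)=\inf_{D\in\mathcal{NI}(y)}\sup_{q\in\mathcal K}L(D,q),\qquad j(y,q)=\inf_{D\in\mathcal{NI}(y)}L(D,q),$$
*so that $J_{\mathcal Q}=J$.*

*(a) The infimum defining $J_{\mathcal K}(y)$ is attained, and $J_{\mathcal K}(y)=\max_{q\in\mathcal K}j(y,q)$.*

*(b) $J_{\mathcal K}$ is finite, convex and non-increasing. For $x>0$, the function $J_{\mathcal K}(y)+xy$ has minimizers. They lie in a compact subset of $(0,\infty)$ that does not depend on $\mathcal K$.*

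*(c) Let $x\ge0$, let $y$ minimize $J_{\mathcal K}(y)+xy$, and let $D$ attain $J_{\mathcal K}(y)$. Then*
$$\mathcal E=\Big\{q\in\mathcal K:\ \inf_{y'>0}\big(j(y',q)+xy'\big)=J_{\mathcal K}(y)+xy\Big\}$$
*is non-empty, convex and weakly compact. A plan $q\in\mathcal K$ belongs to $\mathcal E$ if and only if*
$$L(D,q')\le L(D,q)\qquad\text{for all }q'\in\mathcal K, \tag{3.2}$$
$$L(D,q)+xy\le L(D',q)+xy'\qquad\text{for all }y'>0,\ D'\in\mathcal{NI}(y'). \tag{3.3}$$

*Proof.* (a) Call $D$ regular if it is continuous, starts at $D_0=y$, and is bounded below by a positive constant. For such $D$, the map $t\mapsto R_t(D_t)$ is continuous on $[0,\infty]$ and has an integrable bound. Hence $L(D,\cdot)$ is finite and norm continuous. Being affine, it is weakly continuous.

Given any $D$, extend it by $y$ to negative times. The regular controls
$$D^n_t=n\int_{t-1/n}^t\big(D_s\vee \tfrac yn\big)ds$$
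decrease to $D_{t-}$. Monotone convergence for the $\tilde u_i$ and dominated convergence for the wages give $L(D^n,q)\to L(D,q)$. So $j(y,q)$ is an infimum over regular controls, and it is concave and upper semicontinuous in $q$. Fan's theorem gives
$$\max_qj(y,q)=\inf_{D\text{ regular}}\max_qL(D,q)\ge J_{\mathcal K}(y).$$
The reverse inequality is trivial.

Now let $D^n$ be a minimizing sequence for $J_{\mathcal K}(y)$. After passing to forward convex combinations, we may assume that $D^n\to D\in\mathcal{NI}(y)$ a.e. By monotonicity, almost surely $\limsup_n D^n_{t-}\le D_{t-}$ for all $t$. Fatou's lemma gives $L(D,q)\le\liminf_nL(D^n,q)$ for every $q$, so $D$ attains the infimum.

(b) Convexity is inherited from $L$. Raising $D_{0-}$ alone cannot increase $L$, which gives monotonicity. The constant control gives a finite upper bound. We also have
$$J_{\mathcal K}(y)\ge-\sum_{i=0}^m\mathbb E\int_0^\infty e^{-\delta t}|\tilde u_i(yY_t)|dt .$$
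The right side is $o(y)$ as $y\to\infty$. Indeed, for $y\ge1$ the ratio $(\tilde u_i(Y_t)-\tilde u_i(yY_t))/y$ lies in $[0,Y_tI_i(Y_t)]$, and it tends to $0$.

For small $y$, replace $D$ by $D+\eta$ to obtain
$$J_{\mathcal K}(y+\eta)\le J_{\mathcal K}(y)-\eta\,\mathbb E\int_0^\infty H_t\Big(\min_{0\le i\le m}I_i\big((y+\eta)Y_t\big)-\sum_i\epsilon^i_t\Big)dt .$$
The expectation tends to $\infty$ as $y+\eta\to0$. Thus $J_{\mathcal K}(y)+xy$ is strictly decreasing near $0$. All these bounds are uniform in $\mathcal K$.

(c) By (a) and Fan's theorem, the concave upper semicontinuous function $q\mapsto\inf_{y'}(j(y',q)+xy')$ has maximum $J_{\mathcal K}(y)+xy$. Its set of maximizers is $\mathcal E$. For $q\in\mathcal E$,
$$L(D,q')+xy\le J_{\mathcal K}(y)+xy\le L(D',q)+xy'$$
for all $q',y',D'$. This implies $L(D,q)=J_{\mathcal K}(y)$, and then (3.2) and (3.3). Conversely, (3.2) gives $L(D,q)=J_{\mathcal K}(y)$, and (3.3) then gives $q\in\mathcal E$. ∎

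### 3.3 The Budget of a Plan

Fix $D\in\mathcal{NI}(y)$. Let $K$ be the optional projection of
$$\bar K_t=\int_t^\infty H_sI_0(D_{t-}Y_s)\,ds .$$
Thus $K_t\in(0,\infty]$ is the deflated wealth needed to retire at time $t<\infty$. The cumulative net spending and the gross flow of a plan are
$$C_t=\int_0^tH_s\sum_iq^i_s\big(I_i(Z_s)-\epsilon^i_s\big)ds+\int_{[0,t]}K_s\,\mu(ds),$$
$$A_t=\int_0^tH_s\sum_iq^i_s\big(I_i(Z_s)+\epsilon^i_s\big)ds+\int_{[0,t]}K_s\,\mu(ds).$$
Their values at $\infty$ are the limits. Since $I_i(0)=\infty$, finiteness of $A$ implies that $D_t>0$ whenever $S_t>0$, and that $D_{t-}>0$ for $\mu$-a.e. finite $t$.

Put $\sigma_a=\inf\{t\ge0:D_t\le a\}$. Then $D_{t-}=\int_0^y\mathbf 1_{\{t\le\sigma_a\}}da$. Consequently, for every process $C$ of integrable variation with $C_{0-}=0$,
$$\int_{[0,\infty)}D_{t-}\,dC_t=\int_0^yC_{\sigma_a}\,da. \tag{3.4}$$

**Lemma 3.1.** *Let $x\ge0$ and $L(D,q)<\infty$. Then (3.3) holds if and only if $\mathbb EA_\infty<\infty$ and there is a uniformly integrable martingale $M$ with $M_0=x$ such that $\Xi=M-C$ satisfies*
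$$\Xi\ge0,\qquad \Xi_{\sigma_a}=0\ \text{ a.s., for a.e. }a\in(0,y). \tag{3.5}$$
*In that case $\mathbb E\int D_{t-}dC_t=xy$.*

*Proof.* Suppose that $\mathbb EA_\infty<\infty$ and that $M$ exists. Then $\mathbb EC_\sigma\le x$ for all stopping times $\sigma$. By (3.4), $\mathbb E\int D'_{t-}dC_t\le xy'$ for all $D'\in\mathcal{NI}(y')$, with equality for $D$. Convexity and the defining property of the optional projection give
$$L(D',q)-L(D,q)\ge-\mathbb E\int(D'_{t-}-D_{t-})\,dC_t\ge xy-xy'.$$

Conversely, assume (3.3). As in Jeon and Koo's duality proof, apply it to $D+\eta\mathbf 1_{[0,\sigma)}\in\mathcal{NI}(y+\eta)$. The left limit of this control is $D_{t-}+\eta\mathbf 1_{\{t\le\sigma\}}$. Divide by $\eta$ and let $\eta\downarrow0$. Monotone convergence of the difference quotients gives $\mathbb EC_\sigma\le x$. Taking $\sigma=\infty$ shows that $\mathbb EA_\infty<\infty$.

Next apply (3.3) to $D-\eta(D-a)^+$, where $0<a<y$ and $0<\eta<1$. This control differs from $D$ only where both exceed $a$. Dominated convergence therefore applies, and yields
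$$\mathbb E\int(D_{t-}-a)^+dC_t\ge x(y-a).$$
Let $a\downarrow0$ and use (3.4). We obtain $\mathbb EC_{\sigma_a}=x$ for a.e. $a$.

The Snell envelope of $C$ is thus a supermartingale of class (D) with initial value $x$. Let $M$ be the martingale in its Doob–Meyer decomposition. Then $M\ge C$, and $\mathbb E\,\Xi_{\sigma_a}=0$ for a.e. $a$. ∎

The process $\Xi$ is the deflated wealth of the agent while she works, weighted by the probability $S$.

## 4 Optimal Strategies

### 4.1 Heuristic derivation of condition (R)

Consider a worker without wealth who is offered fair lottery tickets, the prize being the wealth needed to retire. She can afford tickets only if $\epsilon^i>I_i(Z)$. She wants to retire on winning only if $\epsilon^i\le w_i(Z)$. The same $Z$ appears in both inequalities, because an optimal fair bet equalizes marginal utility across outcomes. Condition (R) says exactly that no wage satisfies both. This is only motivation, and the proofs below do not use it.

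### 4.2 Extreme Optimal Plans

In this subsection $\mathcal K=\mathcal Q(\mathbb T)$, and $x,y,D,\mathcal E$ are as in Proposition 3.1(c). By the Krein–Milman theorem, $\mathcal E$ has an extreme point $q$. Fix $M$ and $\Xi$ as in Lemma 3.1. The martingale $M$ is continuous, since the filtration is Brownian.

**Proposition 4.1.** *Almost surely, $\mu$ gives no mass to $\{t\in(0,\infty):S_t>0,\ \Xi_{t-}>0\}$.*

*Proof.* Suppose otherwise. We write $q$ as the midpoint of two different elements of $\mathcal E$.

*(i) Localization.* In a Brownian filtration $A$ is predictable, and hence locally bounded. Choose bounded stopping times $\rho_n\uparrow\infty$ such that $A+|M|$ is bounded on $[0,\rho_n]$. For rationals $0<s_0<s$ and an integer $n$, put
$$\beta=\rho_n\wedge\inf\{t\ge s_0:\Xi_t<1/n\},\qquad g_t=S_{s\wedge t\wedge\beta}-S_{t\wedge\beta}\in[0,1].$$

Each $t=\tau_v$ satisfies $S_{t'}>S_t$ for all $t'<t$. So with positive probability there is a finite $t>0$ with this property and with $S_t>0$ and $\Xi_{t-}>0$. For some $s_0<s<t$ and some $n$ we then have $\beta\ge t$ and $S_tg_t>0$. By countability and right-continuity, we can fix $s_0,s,n$ such that $Sg$ is not $dt\otimes\mathbb P$-null.

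*(ii) Perturbing the plan.* For an $\mathcal F_s$-measurable $\xi$ with $|\xi|\le1$, put $q^\xi=(1+\xi g)q$. It coincides with $q$ on $[0,s]$ and on $\{\beta\le s\}$.

On $[s,\beta]$, the process $(1+\xi g)S$ is the image of $S$ under $v\mapsto v+\xi v(S_s-v)$. The derivative of this map lies in $[0,2]$ for $v\in[0,S_s]$. After $\beta$, the process is $S$ times the constant $1+\xi g_\beta\in[0,2]$. Hence $q^\xi$ is a plan whose retirement measure lies between $0$ and $2\mu$. In particular $q^\xi\in\mathcal Q(\mathbb T)$, and its gross flow is at most $2A$.

Its net spending is $C+\xi B$, where $B$ is adapted and does not depend on $\xi$. The process $B$ vanishes on $[0,s]$ and on $\{\beta\le s\}$. Moreover
$$|B|\le A,\qquad B_t-B_\beta=g_\beta(C_t-C_\beta)\quad\text{for }t\ge\beta .$$
It follows that $\Gamma=B_\beta+g_\beta\Xi_\beta$ is bounded, is $\mathcal F_\beta$-measurable, and vanishes on $\{\beta\le s\}$.

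*(iii) Making the perturbation costless.* Let $G$ be the uniform random variable on $(0,1)$ obtained by applying to $W^1_s-W^1_{s_0}$ its distribution function. It is independent of $\mathcal F_{s_0}$. Using a regular conditional distribution, the function
$$\ell\mapsto\mathbb E\big[\Gamma(\mathbf 1_{\{G\le\ell\}}-\mathbf 1_{\{G>\ell\}})\,\big|\,\mathcal F_{s_0}\big]$$
is Lipschitz on $[0,1]$ and takes opposite values at the endpoints. Its smallest zero $\ell^*$ is $\mathcal F_{s_0}$-measurable. For $\eta\in(0,1]$ put
$$\xi=\eta\,(\mathbf 1_{\{G\le\ell^*\}}-\mathbf 1_{\{G>\ell^*\}}).$$
Then $|\xi|=\eta$ and $\mathbb E[\xi\Gamma\,|\,\mathcal F_{s_0}]=0$.

*(iv) The borrowing constraint.* Both $\xi\Gamma$ and $\xi g_\beta$ are bounded and $\mathcal F_\beta$-measurable. Therefore
$$M'_t=\mathbb E[\xi\Gamma\,|\,\mathcal F_t]+\xi g_\beta(M_t-M_{t\wedge\beta})$$
is a uniformly integrable martingale that vanishes on $[0,s_0]$. Put $\Delta=M'-\xi B$. Then:

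- $\Delta_t=0$ for $t\le s_0$;
- $|\Delta_t|\le1/n\le\Xi_t$ for $s_0\le t<\beta$, once $\eta$ is small enough;
- $\Delta_t=\xi g_\beta\Xi_t$ for $t\ge\beta$.

So $|\Delta|\le\Xi$ at all times. The processes $(M\pm M')-(C\pm\xi B)=\Xi\pm\Delta$ therefore satisfy (3.5). By Lemma 3.1, both plans $q^{\pm\xi}$ satisfy (3.3). Their midpoint $q$ maximizes the affine function $L(D,\cdot)$ on $\mathcal K$, so both also satisfy (3.2). Thus $q^{\pm\xi}\in\mathcal E$. They are different by (i), which contradicts extremality. ∎

We now use two standard facts about a semimartingale $\Xi$ with continuous martingale part $M$ (Protter 2005, Section IV.7). The occupation formula gives $\int\mathbf 1_{\{\Xi_{t-}=0\}}d\langle M\rangle_t=0$. If $\Xi\ge0$, the Meyer–Tanaka formula shows that $\int\mathbf 1_{\{\Xi_{t-}=0\}}d\Xi_t$ is non-decreasing.

**Proposition 4.2.** *On $\{t>0:S_t>0\}$ the measure $\mu$ has a density $f$, which we extend by zero elsewhere. Almost everywhere on $\{f>0\}$ we have $\Xi_t=0$. If $\mathbb T=[T_0,T]$, then almost everywhere on $\{f>0\}$ there is a job $i$ with*
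$$I_i(Z_t)<\epsilon^i_t\le w_i(Z_t). \tag{4.1}$$

*Proof.* The two facts give $\mathbf 1_{\{\Xi_{t-}=0\}}dC_t\le0$ on $(0,\infty)$. That is,
$$\mathbf 1_{\{\Xi_{t-}=0\}}K_t\,\mu(dt)\le\mathbf 1_{\{\Xi_{t-}=0\}}H_t\sum_iq^i_t\big(\epsilon^i_t-I_i(Z_t)\big)dt .$$
Since $K>0$, this and Proposition 4.1 give the density $f$ and the assertion about $\Xi$. They also give the first inequality of (4.1) for some $i$.

Now let $\mathbb T=[T_0,T]$. On $\{t:D_t>0\}$ define the locally integrable process
$$h_t=\varphi_t(Z_t)-\tilde u_0(Z_t)=Z_t\max_i\big(\epsilon^i_t-w_i(Z_t)\big).$$
It remains to show that $h\le0$ a.e. on $\{f>0\}$.

Let $\sigma\in\mathcal S$ be optimal against $D$. We claim that
$$E_\sigma=\Big\{\sigma<T,\ D_\sigma>0,\ \int_\sigma^te^{-\delta s}h_s\,ds>0\text{ for all }t>\sigma\text{ close enough to }\sigma\Big\}$$
is a null set. It belongs to $\mathcal F_\sigma$ by right-continuity of the filtration.

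Off $E_\sigma$ put $\sigma'=\sigma$. On $E_\sigma$ let $\sigma'$ be the smallest of four times: $T$, $\sigma+\eta$, the first time that $D\le D_\sigma/2$, and the first time after $\sigma$ that the integral returns to zero. Since $D$ and $\tilde u_0$ are non-increasing,
$$\Pi_{\sigma'}-\Pi_\sigma\ge\int_\sigma^{\sigma'}e^{-\delta s}h_s\,ds\ge0 .$$
If $\mathbb P(E_\sigma)>0$, then for small $\eta$ the integral is positive with positive probability. This contradicts the optimality of $\sigma$ and proves the claim.

Suppose that $h>0$ on a non-null part of $\{f>0\}$. Then, with positive probability, $\mu$ charges the set of Lebesgue points $t<T$ of $e^{-\delta t}h_t$ at which $D_t>0$ and $h_t>0$. Hence $\mathbb P(E_{\tau_v})>0$ for a set of $v$ of positive measure. But $\tau_v$ is optimal for a.e. $v$, which contradicts the claim. ∎

We also consider the following condition on the environment:
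$$r,\ \theta\text{ and the wages are deterministic, and }\theta_t\ne0\text{ for a.e. }t. \tag{D}$$

**Proposition 4.3.** *Suppose that $\mathbb T$ is countable, or that $\mathbb T=[T_0,T]$ and one of (R) and (D) holds. Then $S=S_0\mathbf 1_{[0,\tau)}$ for some $\tau\in\mathcal S$. In particular, $q$ is pure if $0\notin\mathbb T$.*

*Proof.* It suffices to show that $f=0$ and to take $\tau=\inf\{t:S_t=0\}$. For countable $\mathbb T$ this is clear. Under (R) it follows from (4.1). The case (D) is treated in Appendix A. ∎

### 4.3 Verification I: Dual Problem

**Theorem 4.1.** *(a) In every environment the game has a value: $J(y)=\sup_\tau\inf_D\mathcal J_0(y;D,\tau)$.*

*(b) If (R) or (D) holds, Problem 2 has a Nash equilibrium for every $y>0$.*

*Proof.* We begin with (b). Choose $x\ge0$ with $-x\in\partial J(y)$. Take $D$ and $q$ as in Section 4.2, with $\mathbb T=[T_0,T]$. Then $S=S_0\mathbf 1_{[0,\tau)}$, where $S_0$ is a constant.

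If $S_0<1$, then $\tau_v=0$ for $v>S_0$, so stopping at $0$ is optimal against $D$. Its payoff $J_R(y)$ does not depend on the control. Hence $(D,0)$ is an equilibrium.

If $S_0=1$, then for all $\tau'\in\mathcal S$ and $D'\in\mathcal{NI}(y)$,
$$\mathcal J_0(y;D,\tau')\le J(y)=L(D,q)\le L(D',q)\le\mathcal J_0(y;D',\tau).$$
Hence $(D,\tau)$ is an equilibrium.

For (a), put
$$\mathbb T_n=\big(\{T_0+k2^{-n}:k\ge1\}\cap[T_0,T]\big)\cup\{T\},\qquad J_n=J_{\mathcal Q(\mathbb T_n)}.$$
The functions $J_n$ increase to a limit $J_\infty$. Proposition 4.3, applied with $-x\in\partial J_n(y)$, gives a pure plan with $j(y,q)=J_n(y)$. Therefore $J_\infty(y)\le\sup_\tau\inf_D\mathcal J_0(y;D,\tau)$.

Let $D^n$ attain $J_n(y)$, and let $D$ be an a.e. limit of forward convex combinations of the $D^n$. Convexity and Fatou's lemma give $L(D,q)\le J_\infty(y)$ for all $k$ and all $q\in\mathcal Q(\mathbb T_k)$.

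Given $\tau\in\mathcal S$, round it up to a time $\tau^k$ with values in $\mathbb T_k$. Then $\tau^k\downarrow\tau$ and $D_{\tau^k-}\le D_{\tau-}$, so $\Pi_\tau\le\liminf_k\Pi_{\tau^k}$. Fatou's lemma gives $\mathcal J_0(y;D,\tau)\le J_\infty(y)$. Thus $J\le J_\infty$. This proves (a), and it also shows that $J_n\uparrow J$. ∎

### 4.4 Verification II: Duality Theorem

**Theorem 4.2.** *Let $x>0$.*

*(a) In every environment, $V(x)=\min_{y>0}(J(y)+xy)$. The supremum over single-job strategies is the same.*

*(b) Suppose that (R) or (D) holds, and let $y$ be a minimizer in (a). If $T_0>0$, Problem 1 has an optimal strategy. If $T_0=0$, it has one provided that $J(y)>J_R(y)$ or that $J$ is differentiable at $y$.*

*Proof.* *(i) Upper bound.* An admissible strategy defines the pure plan $q=p\mathbf 1_{[0,\tau)}$. Given $D\in\mathcal{NI}(y)$, let $\hat D$ equal $D$ before $\tau$ and $D_{\tau-}$ from $\tau$ on. By (2.2) and (3.4), $\mathbb E\int_0^\infty\hat D_tH_tN_t\,dt\le xy$. The inequality $u_i(c)\le\tilde u_i(z)+zc$ at $z=\hat D_tY_t$ now gives
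$$U\le L(D,q)+xy. \tag{4.2}$$
Hence $V(x)\le J(y)+xy$ for all $y>0$.

*(ii) Pure plans are attainable.* Let $\mathcal K=\mathcal Q(\mathbb T)$, let $y,D,\mathcal E$ be as in Proposition 3.1(c), and let $q\in\mathcal E$ be pure with retirement time $\tau$. Put
$$p_t=q_t\ \text{ and }\ c^i_t=I_i(Z_t)\quad(t<\tau),\qquad c^0_t=I_0(D_{\tau-}Y_t)\quad(t\ge\tau),$$
$$H_tX_t=\Xi_t+\mathbf 1_{\{t\ge\tau\}}\mathbb E\Big[\int_t^\infty H_sc^0_s\,ds\,\Big|\,\mathcal F_t\Big]\ge0 .$$
Then
$$H_tX_t+\int_0^tH_sN_s\,ds=M_t+\mathbb E[\bar K_\tau\,|\,\mathcal F_t]-\mathbb E[\bar K_\tau\,|\,\mathcal F_{t\wedge\tau}].$$
This is a martingale starting at $x$, so some portfolio makes the strategy admissible. By Lemma 3.1 its utility is
$$L(D,q)+\mathbb E\int D_{t-}dC_t=J_{\mathcal K}(y)+xy .$$

*(iii) Single jobs.* The strategy in (ii) uses only best jobs. Write $s^i=\epsilon^i-I_i(Z)$ for the saving rate in job $i$. Let $i^+_t$ and $i^-_t$ be best jobs with the largest and the smallest saving rate. We define a job process $\zeta$ together with its extra savings
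$$\Theta_t=\int_0^{t\wedge\tau}H\Big(s^{\zeta}-\sum_ip^is^i\Big)dt'.$$
Use $i^+$ until $\Theta$ reaches $\eta$, then $i^-$ until it returns to $0$, and repeat. The saving rates are integrable on $[0,t\wedge\tau]$ for each $t$, so the switching times do not accumulate. By construction $0\le\Theta\le\eta$.

This single-job strategy is admissible, with wealth $X+\Theta/H$. The felicity in a best job $i$ is $\varphi_t(Z_t)-Z_ts^i_t$. So the utility lost up to time $t$ is $\int_0^tD\,d\Theta$, which is at most $y\eta$ by (3.4). Here $\eta>0$ is arbitrary.

*(iv) Conclusion.* Apply Proposition 4.3, (ii) and (iii) with $\mathbb T=\mathbb T_n$. The supremum over single-job strategies is at least $\min_y(J_n(y)+xy)$. By Proposition 3.1(b) the minimizers stay in a compact set, on which $J_n\uparrow J$ uniformly by Dini's theorem. Together with (i), this proves (a).

For (b), apply Proposition 4.3 with $\mathbb T=[T_0,T]$. If $S_0=1$, then (ii) gives an optimal strategy. If $S_0<1$, then $T_0=0$ and $J(y)=J_R(y)$. Since $J\ge J_R$, differentiability of $J$ at $y$ forces $x=-J_R'(y)$. Immediate retirement with $c^0=I_0(yY)$ is then admissible and yields $J_R(y)+xy=V(x)$. ∎

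**Remark 4.1.** The optimal strategy is single-job whenever the best job is a.e. unique. In the two-job model of Remark 2.1 with $\epsilon^1>\epsilon^2$, a tie occurs at only one level $z_S(t)$ (Jeon and Koo 2021, Lemma 3.1). Suppose that $\log z_S$ is a semimartingale whose exposure to $W$ differs from $-\theta$ a.e. The occupation formula for $\log(Z/z_S)$ then shows that ties have measure zero. This covers, for example, a constant wage gap in any market with $\theta\ne0$ a.e.

### 4.5 Necessity of Condition (R)

Let $T=\infty$ and $y_0,\alpha>0$. Fix a market that satisfies the second condition of Assumption 2.2. Put
$$D_t=y_0e^{-\alpha(t\vee T_0)},\qquad Z=DY,\qquad X^R=K/H,$$
where $X^R$ is computed with $D_{0-}=D_0$.

**Lemma 4.1.** *Suppose that*
$$\mathbb E\int_0^\infty\Big(e^{-\delta t}\sum_{i=0}^m|\tilde u_i(Z_t)|+H_t\sum_{i=1}^m(I_i+w_i)(Z_t)\Big)dt<\infty, \tag{4.3}$$
$$\alpha X^R_t<\min\{w_1-I_1,\,w_2,\dots,w_m\}(Z_t)\qquad\text{for }t\ge T_0. \tag{4.4}$$
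*Then there are positive wages, satisfying Assumption 2.2, with the following properties.*

*(a) If $T_0=0$, there is no Nash equilibrium for any $y>y_0$, and no optimal strategy for any $x\in(0,X^R_0)$.*

*(b) If $T_0>0$, there is an $x>0$ for which no optimal strategy exists.*

*Proof.* For $t\ge T_0$ put
$$\epsilon^1_t=w_1(Z_t)-\alpha X^R_t,\qquad \epsilon^i_t=\tfrac12\min_{l\ge1}\big(w_l(Z_t)-\alpha X^R_t\big)\quad(i\ge2).$$
Then job 1 is the only best job, and $\nu_t=(\epsilon^1_t-I_1(Z_t))/X^R_t$ is positive. It is locally bounded, because $X^R$ dominates a continuous positive process.

For $t<T_0$ put $\epsilon^i_t=I_i(Z_t)-\frac12\min_{l\ge1}I_l(Z_t)$, so that net spending is the same in all jobs. Let
$$x_0=\tfrac12\,\mathbb E\int_0^{T_0}H_t\min_{l\ge1}I_l(Z_t)\,dt .$$
We regard $D$ as an element of $\mathcal{NI}(y)$. Here $y=D_0$ if $T_0>0$, and $y\ge y_0$ is arbitrary if $T_0=0$.

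*(i) A randomized equilibrium.* Let $q^*$ use a best job before $T_0$. Afterwards let it use job 1, with $S_t=\exp(-\int_{T_0}^t\nu_s\,ds)$. Its net spending $C$ increases up to $T_0$ and is constant afterwards, and $\mathbb EA_\infty<\infty$. Thus $M_t=\mathbb E[C_{T_0}|\mathcal F_t]$ satisfies (3.5) with $x=x_0$.

Let $\tilde\Pi$ be defined like $\Pi$, with $D_t$ in place of $D_{t-}$. Then $\Pi_t=\tilde\Pi_t$ for $t>0$, and $\Pi_0\le\tilde\Pi_0$. For a.e. $t>T_0$,
$$\frac{d\tilde\Pi_t}{dt}=e^{-\delta t}\big(\varphi_t(Z_t)-\tilde u_0(Z_t)\big)+\alpha D_t\bar K_t=\alpha D_t(\bar K_t-K_t).$$
Both terms on the right are $dt\otimes\mathbb P$-integrable by (4.3) and (4.4). Also $R_t(D_t)\to0$ as $t\to\infty$, because $\tilde u_0(y_0Y_s)\le\tilde u_0(D_tY_s)\le\tilde u_0(Z_s)$ for $s\ge t$. Since $K$ is the optional projection of $\bar K$, the expectation $\mathbb E\tilde\Pi_\tau$ is the same finite number for all $\tau\in\mathcal S$.

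It follows that $q^*$ satisfies (3.2). By Lemma 3.1 it satisfies (3.3) with $x=x_0$. Therefore $D$ attains $J(y)$, and $y$ minimizes $J(y)+x_0y$. If $T_0=0$, we also obtain $J=J_R(y_0)$ on $[y_0,\infty)$.

*(ii) Pure plans.* Let $x\ge0$ be any number for which $y$ minimizes $J(y)+xy$. Suppose that the corresponding set $\mathcal E$ contains a pure plan, with retirement time $\tau$.

The times $\sigma_a$ are deterministic and run through $(T_0,\infty)$. By (3.5) and right-continuity, this plan has $C=M$ on $[T_0,\infty)$. A continuous martingale of finite variation is constant, so $C$ is constant there. On $(T_0,\tau)$, however, the plan uses job 1 and $dC=-H\nu X^Rdt<0$. Hence $\tau=T_0$ a.s., and
$$x=\mathbb EC_{T_0}=x_0+\mathbb EK_{T_0}. \tag{4.5}$$

*(iii) No optimal strategy.* By (4.2) and Theorem 4.2(a), an optimal strategy defines a pure plan in $\mathcal E$. If $T_0>0$, this contradicts (4.5) for $x=x_0>0$.

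If $T_0=0$, take $y=y_0$. Since $J\ge J_R$ with equality at $y_0$, both $-X^R_0=J_R'(y_0)$ and $0$ belong to $\partial J(y_0)$. So (ii) applies to every $x\in(0,X^R_0)$. But (4.5) would give $x=X^R_0$.

*(iv) No equilibrium.* Let $T_0=0$ and $y>y_0$, and suppose that $\tau$ is part of a Nash equilibrium. Apply Proposition 3.1(a) to the closed convex set of pure plans with retirement time $\tau$. This gives a pure plan $q$ with $j(y,q)=J(y)$.

The function $j(\cdot,q)$ is non-increasing and bounded above by $J$, so it is constant on $[y_0,y]$. Being convex, it attains its minimum at $y$. Thus $q\in\mathcal E$ for $x=0$. Now (4.5) reads $0=K_0$, which is false. ∎

We can now prove the main result.

**Theorem 4.3.** *Fix $\delta>0$ and preferences satisfying Assumption 2.1. The following are equivalent.*

*(a) Condition (R) holds.*

*(b) In every environment, Problem 2 has a Nash equilibrium for every $y>0$.*

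*(c) In every environment with $T_0>0$, Problem 1 has an optimal strategy for every $x>0$.*

*If (R) fails, then (b) and (c) already fail in markets with one stock in which $r$, $\theta$ and the wages are positive and bounded.*

*Proof.* Theorems 4.1 and 4.2 show that (a) implies (b) and (c).

Suppose that (R) fails. After relabelling the jobs, $w_1(y_0)>I_1(y_0)$ for some $y_0>0$. Let $\psi(b)=1-\eta\tanh b$. Choose $\eta\in(0,\frac12)$ so small that $|\psi''/\psi|\le\delta/2$ and that $w_1>I_1$ on the interval $[y_0(1-\eta),y_0(1+\eta)]$.

For $0<\alpha\le\delta/2$, take $d=1$ and
$$\theta_t=-\frac{\psi'}{\psi}(W_t),\qquad r_t=\delta-\alpha-\frac{\psi''}{2\psi}(W_t).$$
Both processes are positive and bounded. Itô's formula gives $Y_t=e^{\alpha t}\psi(W_t)$. The second condition of Assumption 2.2 holds, since $\alpha<\delta$ and $|\tilde u_i|$ grows at most linearly away from $0$.

The process $Z$ stays in a compact subset of $(0,\infty)$, which gives (4.3). For $t\ge T_0$ it equals $y_0\psi(W_t)$. So the right side of (4.4) has a positive lower bound that does not depend on $\alpha$.

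For $s\ge t\ge T_0$ we have $H_s/H_t\le3e^{-\delta(s-t)/2}$ and $D_tY_s\ge y_0/2$. Hence $X^R_t\le6I_0(y_0/2)/\delta$, and (4.4) holds for small $\alpha$. The wages of Lemma 4.1 are then bounded. Its two parts show that (b) and (c) fail. ∎

**Remark 4.2 (Black–Scholes market).** Take the preferences of Remark 2.1 with $\kappa_1$ below the threshold, and let $T_0=0$. Let $r$ and $\theta$ be any constants for which the Merton constant
$$k=r+\frac{\delta-r}{\gamma}+\frac{\gamma-1}{2\gamma^2}\theta^2$$
is positive. Then $X^R_t=Z_t^{-1/\gamma}/k$ and $\mathbb E[H_tZ_t^{-1/\gamma}]=y_0^{-1/\gamma}e^{-(k-\alpha/\gamma)t}$. So (4.3) and (4.4) hold for small $\alpha$.

The wages of Lemma 4.1 are geometric Brownian motions with volatility $\theta/\gamma$, and $\epsilon^1>\epsilon^2>0$. The rate $\nu$ is constant. In the randomized equilibrium the agent holds no wealth until an independent exponential time, when she wins the lottery and retires. For $y>y_0$ there is no Nash equilibrium.

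## 5 Conclusion

The retirement game has a value in every complete Brownian environment. It has a Nash equilibrium in all of them exactly when the reservation wage never exceeds consumption. For other preferences, the only obstruction is a lottery played at zero wealth while some wage satisfies (4.1).

The equilibrium is obtained by compactness, and we do not describe it by barriers. Our counterexamples have no mandatory retirement date, so a weaker condition may suffice for a fixed finite $T$. Completeness is needed to finance the perturbation in Proposition 4.1, and incomplete markets are not covered.

## A Deterministic Coefficients

We complete the proof of Proposition 4.3 by showing that $f=0$ under (D). This appendix is not needed for Theorem 4.3.

*(i) For a.e. $t$, the variable $Z_t$ is a.s. constant on $\{f_t>0\}$.*

Let $P$ be the optional projection of $\Pi$. Let $\hat P$ be its Snell envelope, that is, the optional process with $\hat P_\sigma=\operatorname{ess\,sup}_{\tau\in\mathcal S,\,\tau\ge\sigma}\mathbb E[\Pi_\tau|\mathcal F_\sigma]$ for $\sigma\in\mathcal S$ (El Karoui 1981). Since a.e. $\tau_v$ is optimal, $\hat P=P$ holds $\mu$-a.e. So for a.e. $t\in(T_0,T)$ we have, a.s. on $\{f_t>0\}$,
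$$\hat P_t=P_t,\qquad \Xi_t=0,\qquad S_t>0,\qquad D_{t-}=D_t>0 .$$

Fix such a $t$ and condition on the path of $W$ up to $t$. By (D), the environment restarted at $t$ does not depend on this path. It satisfies Assumption 2.2, by independence of increments and monotonicity of the $\tilde u_i$. Let $L^t$ be its payoff and $J^t_R$ its payoff from immediate retirement. Define the constant
$$\bar v=\sup_{q'}\inf_{y',D'}L^t(D',q').$$
For almost every path in $\{f_t>0\}$, the process $D^\circ=Y_tD_{t+\cdot}$ is a control of the restarted game, with initial value $Z_t$. Likewise $q^\circ=q_{t+\cdot}/S_t$ is a plan.

The identity $\hat P_t=P_t$ and (3.1) give $L^t(D^\circ,q')\le J^t_R(Z_t)$ for every $q'$ in a fixed sequence approaching $\bar v$. Hence $\bar v\le J^t_R(Z_t)$.

Conversely, an optimal $\tau_v$ satisfies $\mathbb E[\Pi_{\tau_v}|\mathcal F_t]=\hat P_t$ on $\{\tau_v>t\}=\{S_t>v\}$. Average over $v<S_t$ and recall that $q$ uses only best jobs. This gives $L^t(D^\circ,q^\circ)=J^t_R(Z_t)$. Since $\Xi_t=0$, the process $\Xi_{t+\cdot}/(H_tS_t)$ satisfies the conditions of Lemma 3.1 for $(D^\circ,q^\circ)$ with $x=0$. Therefore
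$$J^t_R(Z_t)=\inf_{y',D'}L^t(D',q^\circ)\le\bar v .$$

Thus $J^t_R(Z_t)=\bar v$ on $\{f_t>0\}$. Since $J^t_R$ is strictly decreasing, (i) follows.

*(ii) For a.e. $t$, the law of $Z_t$ has no atom in $(0,\infty)$.*

Let $(D',Z')$ be an independent copy of $(D,Z)$ on the product space. Before $D$ or $D'$ falls to $1/n$, the process $\log(Z/Z')$ agrees with a semimartingale whose continuous quadratic variation is $2\int|\theta|^2dt$. Since $\theta\ne0$ a.e., the occupation formula shows that it is non-zero for a.e. $t$. Letting $n\to\infty$, we get $\mathbb P(Z_t=Z'_t>0)=0$ for a.e. $t$, which proves (ii).

By (i) and (ii), $\mathbb P(f_t>0)=0$ for a.e. $t$. ∎
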